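# Root-$n$ Transport of Causal Effects across Networks with Censored Outcome Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes influence the outcomes of neighbours, the effect of a policy depends on the whole network, and an experiment on one network cannot in general be reweighted to another. We show that, in a nonparametric model of such feedback, effects still transport at the parametric rate without structural overlap. Outcomes are censored to $[0,1]$. Each is an unknown smooth function of the unit's treatment, a finite-valued covariate, an independent latent rank, and the mean outcome of its neighbours. We assume that the peer slope is positive and below one, that treatment changes this slope, and that the relative chance of censoring under treatment varies with the neighbours' mean. Suppose the source network contains $n$ separated open triads of bounded degree for each covariate value. Then one Bernoulli experiment estimates the direct, spillover, and total effects on any given target network with error of order $n^{-1/2}$ and with asymptotically valid intervals. The constants do not depend on the size, degrees, or topology of the target. The rate is minimax optimal for sources with $O(n)$ nodes. It is also faster than any non-adaptive experiment of the same size that sets peer exposure directly, whose worst-case error is at least of order $n^{-4/9}$.

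## 1 Introduction

Network experiments are often run in one population to guide a decision in another. Du et al. (2026) formalise this problem and solve it by adjustment. They assume that a unit's mean outcome, given its treatment, its neighbours' treatment level, and a local context, is shared by the two networks. They also assume that every target context occurs in the source.

Both assumptions are in doubt when behaviour spreads. A treated unit changes its neighbours' outcomes, these change further outcomes, and part of the change returns to the first unit. The resulting effect depends on paths of every length, so two units with the same local context can have different mean outcomes.

Consider an insurer that randomizes an information session among farmers in small villages and records the share of land each farmer insures. Some insure nothing, some insure everything, and the rest choose a share that depends on what their friends choose. The insurer now plans to offer the session on an online platform where each farmer has hundreds of contacts. No neighbourhood on the platform resembles one in a village. The two populations share only the rule by which a farmer responds to peers.

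One could try to learn this rule and solve for the equilibrium on the platform, but there are two obstacles. First, peers' outcomes are endogenous and continuous, while the randomized treatment is binary. Nonparametric instrumental regression needs a completeness condition and is generally ill-posed (Newey and Powell 2003). Second, exposure on a dense network concentrates near a single value. The target effect then depends on an unknown function at a point, which ordinary nonparametric regression cannot estimate at the root-$n$ rate.

We show that feedback itself removes both obstacles. The equilibrium density contains a Jacobian, and the Jacobian contains the slope of the response rule. We recover this slope by regressing the treatments on the outcomes, using triples of units whose other neighbours are all censored. The experiment therefore measures the gradient of the rule as accurately as a regression measures a function. To first order, the effect on any network is a bounded linear functional of the rule and its gradient, and so it can be estimated at the parametric rate.

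We make three contributions. All concern the censored model summarised in the abstract and stated in Assumptions 1–3.

- We prove that the law of the treatments given the outcomes determines the response rule, with Lipschitz stability in the Sobolev norm $H^1$. This identifies the effects on every target network without a completeness assumption (Theorem 1).
- We construct an estimator with error of order $n^{-1/2}$ and asymptotically valid intervals, with constants that are uniform over targets (Theorem 2).
- We prove a matching lower bound for sources of size $O(n)$. We also show that experiments which set exposures in advance have a strictly worse minimax rate (Theorem 3).

## 2 Related Work

Three lines of work bear on these results. To our knowledge, none gives a root-$n$ rate for transporting a nonparametric feedback mechanism to an arbitrary network.

**Transport under interference.** Pearl and Bareinboim (2011) introduced selection diagrams, which Du et al. (2026) extend to networks. Hoshino (2025) bounds effects when the target graph is unobserved, and Ananth (2026) learns policies from a pilot population. Both use exposure mappings. Auerbach and Tabord-Meehan (2021) match units on rooted neighbourhoods, which requires similar neighbourhoods to occur in the data. Loomba and Eckles (2026) study changes of assignment policy. Ejaz and Bareinboim (2026) identify queries across relational structures whose ground models are acyclic. Dadgostari and Nazemi (2026) study transport and its identification limits for equilibrium models with aligned mechanisms.

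**Peer effects and simultaneous equations.** Manski (1993) posed the reflection problem. Bramoullé, Djebbari, and Fortin (2009) showed that open triads identify the linear model, and we use the same feature of the graph. Tchuente (2026) identifies a nonparametric peer response under completeness. Matzkin (2008) and Berry and Haile (2018) identify simultaneous equations through the change-of-variables formula, using continuous instruments and restrictions such as a residual index. That formula is also standard for cyclic causal models (Mooij and Heskes 2013). Its censored version is the likelihood of the spatial Tobit model, which Xu and Lee (2015, 2018) analyse for a linear response.

**Estimation devices.** Conditioning on the surroundings of separated blocks goes back to Besag (1974). Predicting an auxiliary variable from outcomes is used in nonlinear independent component analysis (Hyvärinen, Sasaki, and Turner 2019). Hall and Yatchew (2007) showed that data on derivatives can give root-$n$ rates for a function. Here no derivatives are observed, and the equilibrium supplies the corresponding information. Our bias correction uses a Riesz representer, as in Chernozhukov, Newey, and Singh (2022).

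## 3 Transportability Framework

We first define the model and the effects. We then describe the part of the source data that we use and state the three theorems.

### 3.1 Setup and Notation

A network is a finite node set with a nonnegative weight matrix $W$ that has zero diagonal and row sums at most one. Node $i$ has an observed context $Z_i$ in a finite set $\mathcal Z$, a treatment $T_i\in\{0,1\}$, an outcome $Y_i\in[0,1]$, and an *exposure* $M_i=(WY)_i$. Networks and contexts are fixed.

A *mechanism* is a collection $F=(F_z^t)$ of functions of $(y,m)\in[0,1]^2$, one for each context and treatment. At exposure $m$, a unit has outcome $0$ with probability $F(0,m)$ and outcome $1$ with probability $1-F(1,m)$. In between, its outcome has density $f=\partial_yF$. We omit the indices $z,t$ when they are clear.

Define $Q(u,m)$ to be $0$ if $u\le F(0,m)$, to be $1$ if $u\ge F(1,m)$, and otherwise to be the solution $y$ of $F(y,m)=u$. The outcomes $Y(\mathbf t)$ under an assignment $\mathbf t$ solve

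$$Y_i=Q^{t_i}_{Z_i}(U_i,M_i)\quad\text{for all } i, \tag{1}$$

where the latent ranks $U_i$ are independent and uniform on $[0,1]$. We call a node *interior* if $0<Y_i<1$ and *censored* otherwise. An interior node responds to exposure with *peer slope* $b=-\partial_mF/f$.

**Assumption 1 (Smooth and Stable Response).** There are constants $\eta>0$, $\rho<1$, and $L$ such that every $F_z^t$ satisfies
$$\|F\|_{C^4}\le L,\qquad \eta\le F\le1-\eta,\qquad f\ge\eta,\qquad \eta\le b\le\rho .$$

Under this assumption $Q$ is nondecreasing in both arguments and $\rho$-Lipschitz in $m$. Hence (1) is a monotone contraction in the supremum norm. It has a unique solution, which is nondecreasing in every $U_i$.

**Assumption 2 (Relevance).** In every context, $|b^1-b^0|\ge\eta$ on $[0,1]^2$. Moreover, for $m$ uniform on $[0,1]$, each of the ratios
$$R_0(m)=\frac{F^1(0,m)}{F^0(0,m)},\qquad R_1(m)=\frac{1-F^1(1,m)}{1-F^0(1,m)}$$
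has variance at least $\eta$.

Let $\mathcal F$ be the class of mechanisms satisfying both assumptions. For an example, censor $a_t+b_tM_i+\varepsilon_i$ to $[0,1]$, with Gaussian noise and distinct slopes $b_0,b_1\in(0,1)$. For suitable constants, $\mathcal F$ contains this model and all its small $C^4$ perturbations. The class imposes neither linearity nor additivity of the noise.

The source $\Pi$ is an undirected graph with degrees $d_i$, and $W_{ij}=1/d_i$ for each neighbour $j$ of $i$. Treatments are independent Bernoulli variables with known probability $\pi\in(0,1)$, independent of the ranks. We observe $(T,Y)$ once.

An *open triad* $e=(i,j,k)$ is a path $i-j-k$ whose ends are not adjacent. Its *boundary* $\partial e$ consists of all other neighbours of its three nodes.

**Assumption 3 (Open Triads).** For each $z\in\mathcal Z$, the source contains $n$ open triads whose three nodes have context $z$ and degree at most $D$. The sets $e\cup\partial e$ of these triads are pairwise disjoint.

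From now on, "triad" means one of these. The rest of the source graph is unrestricted. Every node of a connected graph that is not complete lies in an open triad. So with one context, bounded degrees, and no complete components, $n$ can be taken proportional to the number of nodes.

The symbols $c,C$ denote positive constants that depend only on $\eta,\rho,L,D,\pi$, and $|\mathcal Z|$. We write $\|h\|_{H^1}^2=\int(h^2+|\nabla h|^2)$, summed over the components of $h$.

### 3.2 Effect Definitions and Problem Formulation

The target $\Pi^*$ is any network $W^*$ on $n^*$ nodes with contexts in $\mathcal Z$. It may be directed or weighted. Its outcomes follow (1) with the same mechanism $F$. Fix two assignments $\mathbf t,\mathbf t'$.

**Definition 1 (Direct, Spillover, and Total Effects).**
$$\begin{aligned}
\tau^{\rm dir}&=\tfrac1{n^*}\textstyle\sum_i\mathbb E^*[Y_i(1,\mathbf t_{-i})-Y_i(0,\mathbf t_{-i})],\\
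\tau^{\rm spill}&=\tfrac1{n^*}\textstyle\sum_i\mathbb E^*[Y_i(0,\mathbf t'_{-i})-Y_i(0,\mathbf t_{-i})],\\
\tau^{\rm total}&=\tfrac1{n^*}\textstyle\sum_i\mathbb E^*[Y_i(\mathbf 1)-Y_i(\mathbf 0)].
\end{aligned}$$

**Problem formulation.** By an *effect* we mean any quantity
$$\tau(F)=\sum_{i,\mathbf t}\omega(i,\mathbf t)\,\mathbb E^*[Y_i(\mathbf t)],\qquad \sum_{i,\mathbf t}|\omega(i,\mathbf t)|\le2,$$
with known weights $\omega$. This covers Definition 1, its averages over randomized policies, and effects on a single node. We must estimate $\tau(F)$ from the source experiment and the target's weights and contexts. No target outcomes are observed.

### 3.3 Sealed Triads

A censored node does not react to small changes in its exposure, so it interrupts feedback.

**Definition 2 (Sealed Triad).** A triad is *sealed* if every node of its boundary is censored.

Let $\nu$ be Lebesgue measure on $(0,1)$ plus unit masses at $0$ and $1$. Given outcomes $y$ with exposures $m=Wy$, let $g_v^t$ be the $\nu$-density of node $v$'s response under treatment $t$. It equals $F^t(0,m_v)$, $f^t(y_v,m_v)$, or $1-F^t(1,m_v)$ according as $y_v$ is $0$, interior, or $1$.

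Put $b_v^t=b^t(y_v,m_v)$ at interior nodes and $b_v^t=0$ at censored nodes. Let $B^{\mathbf t}=\operatorname{diag}(b_v^{t_v})$, and in the source let $\beta_v^t=b_v^t/d_v$.

**Lemma 1 (Law of the Equilibrium).** *Under Assumption 1, on any network, $Y(\mathbf t)$ has density $\det(I-B^{\mathbf t}W)\prod_vg_v^{t_v}$ with respect to the product of copies of $\nu$. In the source, given $Y$, the treatment triples of the sealed triads are independent. The triple of $e=(i,j,k)$ has law*
$$p_e(F)(t_i,t_j,t_k)\ \propto\ \big[1-\beta_j^{t_j}(\beta_i^{t_i}+\beta_k^{t_k})\big]\prod_{v\in e}\pi^{t_v}(1-\pi)^{1-t_v}g_v^{t_v}. \tag{2}$$

The bracket is the contribution of feedback. It makes independently assigned treatments dependent once the outcomes are known.

The vector $p_e(F)\in\mathbb R^8$ is a function of the outcomes on $e\cup\partial e$. Let $\nu_e$ be the product of $\nu^3$ on the triad and counting measure on $\{0,1\}^{\partial e}$, and set
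$$\mathcal D_e(F,F')^2=\int|p_e(F)-p_e(F')|^2\,d\nu_e .$$

### 3.4 Transportability of Equilibrium Effects

**Theorem 1 (Stable Transportability).** *Let Assumption 3 hold and let $F,F'\in\mathcal F$. For every triad $e$ of context $z$,*
$$\|F_z-F'_z\|_{H^1}\le C\,\mathcal D_e(F,F'). \tag{3}$$
*For every target network and every effect,*
$$|\tau(F)-\tau(F')|\le C\,\|F-F'\|_{H^1}. \tag{4}$$
*In particular, the source law identifies $F$ within $\mathcal F$, and every effect is given by the transport formula*
$$\tau(F)=\sum_{i,\mathbf t}\omega(i,\mathbf t)\int y_i\,\det(I-B^{\mathbf t}W^*)\prod_vg_v^{t_v}\;d\nu^{n^*}(y). \tag{5}$$

The norm in (3) is what allows transport to every network. A regression of outcomes on a continuously randomized exposure controls $F$ only on average over $m$. A dense target needs $F$ at a single value of $m$, and control of $\partial_mF$ provides it. The proof is in Appendices A–C.

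### 3.5 A Root-$n$ Transport Estimator

Split the triads of each context into two halves, fixed in advance. Let $\mathcal I_1$ and $\mathcal I_2$ be the sealed triads in the first and second halves. Let $A_e\in\{0,1\}^8$ indicate the treatment triple of $e$. The estimator is
$$\hat\tau=\tau(\tilde F)+\frac1n\sum_{e\in\mathcal I_2}\big\langle w_e,\ A_e-p_e(\tilde F)\big\rangle . \tag{6}$$
The first term substitutes a pilot mechanism $\tilde F$ into (5). The second corrects its bias using treatment residuals. Section 4 defines $\tilde F$, the weights $w_e$, and a variance estimate $\hat V$.

**Theorem 2 (Root-$n$ Transport and Valid Intervals).** *Under Assumptions 1–3, for every target network, every effect, and every $x>0$,*
$$\Pr\Big(|\hat\tau-\tau(F)|>\frac{C(1+x)}{\sqrt n}\Big)\le2e^{-x^2}+Ce^{-cn^{1/4}} .$$
*The interval $\hat\tau\pm\big(1.96\sqrt{\hat V}+n^{-17/32}\big)$ covers $\tau(F)$ with probability at least $0.95-o(1)$, uniformly over $\mathcal F$, sources, targets, and effects. Its length is at most $C/\sqrt n$ with probability at least $1-Ce^{-cn^{1/4}}$.*

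The guarantee applies to each fixed target, with the same constants for all of them. No measure of distance between the two graphs enters it.

### 3.6 Limits of Transport

For comparison, consider an experiment with no endogeneity. An *exposure experiment* chooses the contexts, treatments, and exposures of independent subjects in advance, possibly at random. It then observes $Q_{Z_i}^{T_i}(U_i,M_i)$ for each subject.

**Theorem 3 (Lower Bounds).** *Suppose some mechanism satisfies all inequalities in Assumptions 1 and 2 strictly, and fix $\Lambda>0$. There is $c_0>0$ such that the following hold for all large $n$.*

*(a) For any source with at most $\Lambda n$ nodes, any target, and any estimator $\check\tau$,*
$$\sup_{F\in\mathcal F}\Pr\big(|\check\tau-\tau^{\rm total}|\ge c_0n^{-1/2}\big)\ge\tfrac14 .$$

*(b) Let the target be the complete graph on $n$ nodes of one context, with weights $1/(n-1)$. For any exposure experiment with at most $\Lambda n$ subjects and any estimator $\check\tau$,*
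$$\sup_{F\in\mathcal F}\Pr\big(|\check\tau-\tau^{\rm total}|\ge c_0n^{-4/9}\big)\ge\tfrac14 .$$

Theorem 2 applies to the class and the target in part (b). An experiment in which exposure is endogenous therefore has a better minimax rate than every experiment that sets exposure in advance. Theorems 2 and 3 are proved in Appendices D and E.

## 4 Method

Estimator (6) has three ingredients. The pilot is fitted on the source, the sensitivity is computed on the target, and the weights connect the two. The constants defining $\mathcal F$ are taken as known.

### 4.1 Pilot Mechanism $\tilde F$

Let $\mathcal F_n\subset\mathcal F$ be a smallest $n^{-3/8}$-net of $\mathcal F$ in the $C^1$ norm. The pilot is the least-squares fit
$$\tilde F\in\arg\min_{F'\in\mathcal F_n}\sum_{e\in\mathcal I_1}|A_e-p_e(F')|^2 .$$

### 4.2 Target Sensitivity $\ell$

For a perturbation $h=(h_z^t)$ of a mechanism $F$, define the linear functional
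$$\ell_F(h)=-\sum_{i,\mathbf t}\omega(i,\mathbf t)\,\mathbb E^*_F\big[\big((I-B^{\mathbf t}W^*)^{-1}\bar h\big)_i\big]. \tag{7}$$
Here $\bar h_v=(h/f)_{Z_v}^{t_v}(Y_v,M_v)$ at interior nodes and $\bar h_v=0$ at censored nodes. Everything is evaluated at the target equilibrium $Y(\mathbf t)$. Lemma 3 in Appendix C shows that $\ell_F$ is the derivative of $\tau$ at $F$.

### 4.3 Weights and Inference

Let $\mathcal S$ be the space of perturbations whose components are tensor-product cubic splines on a uniform $K\times K$ grid, where $K=\lceil n^{3/16}\rceil$. Write $\dot p_e(F)h$ for the derivative of $p_e$ at $F$ in direction $h$. Find $\alpha\in\mathcal S$ such that
$$\frac1n\sum_{e\in\mathcal I_2}\big\langle\dot p_e(\tilde F)\alpha,\ \dot p_e(\tilde F)h\big\rangle=\ell_{\tilde F}(h)\quad\text{for all }h\in\mathcal S, \tag{8}$$
taking $\alpha=0$ if this linear system is singular. Then set
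$$w_e=\dot p_e(\tilde F)\alpha,\qquad \hat V=\frac1{n^2}\sum_{e\in\mathcal I_2}\operatorname{Var}_{A\sim p_e(\tilde F)}\langle w_e,A\rangle .$$
The weights play the part of the density ratio in an adjustment estimator. Inequality (3) bounds their mean square, which is why structural overlap is not needed.

## 5 Conclusion

In a smooth censored model of outcome feedback, one binary experiment determines effects on any target network at the root-$n$ rate. The Jacobian of the equilibrium reveals the slope of the response, which an experiment with preset exposures measures only indirectly.

The result relies on a shared mechanism, independent latent ranks, censoring at both ends, and a treatment that changes the peer slope. Treatments must also reach neighbours only through outcomes. Our model therefore complements that of Du et al. (2026) and does not contain it. The constants in our proofs grow exponentially with $D$, the pilot is an exhaustive search, and we report no empirical study. Practical fitting methods and a root-$n$ theory for uncensored outcomes remain open.

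## Appendix A: The Law of Sealed Triads

**Proof of Lemma 1.** Fix the set $J$ of interior nodes and the values of the censored nodes. A vector $y$ of this form solves (1) exactly when

- $U_v=F(y_v,m_v)$ for $v\in J$,
- $U_v\le F(0,m_v)$ where $y_v=0$, and
- $U_v\ge F(1,m_v)$ where $y_v=1$.

The map $y_J\mapsto(F(y_v,m_v))_{v\in J}$ is injective, because the system on $J$ with the other outcomes frozen is a contraction. Its Jacobian determinant is $\det(I-B^{\mathbf t}W)_{JJ}\prod_{v\in J}f_v$. This is positive because $\|B^{\mathbf t}W\|_\infty\le\rho$. The rows of $B^{\mathbf t}$ outside $J$ vanish, so the minor equals the full determinant. Changing variables on $J$ and integrating over the other ranks gives the density.

The interior nodes of a sealed triad have no interior neighbours outside it. They therefore form a diagonal block of the minor, with determinant $1-\beta_j(\beta_i+\beta_k)$. As a function of $\mathbf t$, the joint density of $(T,Y)$ is thus a product of the factors (2) and a factor involving no treatment of a sealed triad. ∎

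Since $d_j\ge2$, the bracket in (2) is at least $1-\rho^2$. All eight probabilities are therefore at least $c$. They are rational functions of the values and gradients of $F$ at three points, with denominators bounded away from zero. The set defined by Assumption 1 is convex, so Taylor's theorem gives, for $F,F'$ in that set,
$$|\dot p_e(F)h|\le C\|h\|_{C^1},\qquad |p_e(F')-p_e(F)-\dot p_e(F)(F'-F)|\le C\|F'-F\|_{C^1}^2. \tag{9}$$

Let $O_e$ denote the outcomes on $e\cup\partial e$.

**Lemma 2 (Independent Sealing).** *There are events $E_e$, each implying that $e$ is sealed, with two properties. For any functions $\phi_e$, the variables $1_{E_e}\phi_e(O_e)$ are independent across triads. For $\phi\ge0$,*
$$\mathbb E[1_{E_e}\phi(O_e)]\ge c\int\phi\,d\nu_e .$$

*Proof.* Let $E_e$ be the event that every $v\in\partial e$ has $U_v\le\eta$ or $U_v\ge1-\eta$. These inequalities force $Y_v=0$ and $Y_v=1$ respectively, whatever the exposure. On $E_e$, the vector $O_e$ is a function of the treatments and ranks on $e\cup\partial e$. These sets are disjoint, which gives independence.

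Each boundary pattern is forced with probability at least $\eta^{3D}$. Given the pattern, the calculation of Lemma 1 applies to the three remaining equations. It gives a density of at least $\eta^3(1-\rho^2)$ with respect to $\nu^3$. ∎

## Appendix B: Proof of the Stability Inequality (3)

We prove a slightly stronger statement for use in Appendix D. Let $F\in\mathcal F$. Of $F'$ we require only that $\|F'\|_{C^1}\le2L$ and that the pointwise inequalities of Assumptions 1 and 2 hold with $\eta/2$ and $(1+\rho)/2$ in place of $\eta$ and $\rho$.

Fix $e=(i,j,k)$ and write $\mathcal D=\mathcal D_e(F,F')$. Primes mark quantities computed from $F'$. We write $X\approx X'$ when the $L^2$ norm of $X-X'$ on the stated domain is at most $C\mathcal D$. Define
$$r=\frac{\pi f^1}{(1-\pi)f^0},\qquad \sigma=\frac{b^1}{b^0},\qquad x_v=(y_v,m_v),$$
and write $r_v=r(x_v)$ and $\sigma_v=\sigma(x_v)$. In Steps 1 and 2, all quantities are bounded, and all denominators and arguments of square roots are bounded away from zero under both mechanisms. Each formula there therefore preserves the relation $\approx$.

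For $l=0,\dots,d_i-1$, consider the boundary pattern in which the first $l$ boundary neighbours of $i$ equal $1$ and all other boundary nodes equal $0$. Let $s_l$ count those $l$ nodes that are adjacent to $j$. Then $s_0=0$, $s_{l+1}-s_l\in\{0,1\}$, and
$$x_i=\Big(y_i,\frac{y_j+l}{d_i}\Big),\qquad x_j=\Big(y_j,\frac{y_i+y_k+s_l}{d_j}\Big).$$

Take $y_i,y_j$ independent and uniform, and take $y_k$ either independent and uniform or equal to zero. Both laws are components of $\nu_e$. The point $x_i$ is uniform on a strip, and these strips tile the square as $l$ varies. So a relation $\approx$ that holds at $x_i$ for every $l$ holds on the square. Conversely, $x_i$ and $x_j$ have densities at most $D$, so a relation on the square can be evaluated at either point.

**Step 1: the treatment odds.** Let all three nodes be interior. By (2),
$$p_e(t_i,t_j,t_k)=\kappa\,r_i^{t_i}r_j^{t_j}r_k^{t_k}\big[1-\beta_j^{t_j}(\beta_i^{t_i}+\beta_k^{t_k})\big],$$
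where superscripts on $r$ are powers and $c\le\kappa\le C$. Let $P_t$ be the $2\times2$ slice with $t_j=t$. Direct expansion gives
$$\det P_t=-\kappa^2r_j^{2t}r_ir_k\,(\beta_j^t)^2(\beta_i^1-\beta_i^0)(\beta_k^1-\beta_k^0).$$
Hence $\gamma:=\sqrt{\det P_1/\det P_0}=r_j\sigma_j$. The combination $P_1-\gamma P_0$ cancels the feedback term:
$$(P_1-\gamma P_0)(t_i,t_k)=\kappa\,r_j(1-\sigma_j)\,r_i^{t_i}r_k^{t_k}.$$
The ratio of its $(1,0)$ and $(0,0)$ entries is $r_i$. Thus $r\approx r'$ on the square.

**Step 2: products of slopes.** Let $y_i,y_j$ be interior, and let $y_k$ be interior or zero. Define
$$X_{t_it_j}=\frac{p_e(t_i,t_j,0)}{r_i^{t_i}r_j^{t_j}}=\kappa\big[1-\beta_j^{t_j}(\beta_i^{t_i}+\beta_k^0)\big].$$
Step 1 gives $X\approx X'$. We recover in turn
$$\sigma_j=\frac{X_{01}-X_{11}}{X_{00}-X_{10}},\qquad \kappa=\frac{\sigma_jX_{00}-X_{01}}{\sigma_j-1},\qquad N_t:=1-\frac{X_{t0}}{\kappa}=\beta_j^0(\beta_i^t+\beta_k^0).$$
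When $y_k=0$ we have $\beta_k^0=0$, so $N_1/N_0=\sigma_i$. Hence $\sigma\approx\sigma'$ on the square.

When $y_k$ is interior, $(N_1-N_0)/(\sigma_i-1)=\beta_i^0\beta_j^0$. Put $\varphi=\log(b'^0/b^0)$. Taking logarithms shows that, for every $l$,
$$G(y_i,y_j,y_k):=\varphi(x_i)+\varphi(x_j)\approx0\quad\text{on }(0,1)^3. \tag{10}$$

**Step 3: the slopes.** Fix $l$ and $y_j$, which fixes $m_i$. The point $x_j$ depends on $y_i$ and $y_k$ only through their sum. For $y\in[0,1]$ and $\bar y\in[\frac13,\frac23]$, the intervals $[y,y+1]$ and $[\bar y,\bar y+1]$ overlap in length at least $\frac13$. For $s$ in the overlap,
$$\varphi(y,m_i)-\varphi(\bar y,m_i)=G(y,y_j,s-y)-G(\bar y,y_j,s-\bar y).$$
Square this identity and integrate over $s$, and then over $y,\bar y,y_j$. It follows that on the square
$$\varphi(y,m)\approx\bar\varphi(m):=3\int_{1/3}^{2/3}\varphi(\bar y,m)\,d\bar y .$$
Substituting into (10) gives
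$$\bar\varphi\Big(\frac{y_j+l}{d_i}\Big)+\bar\varphi\Big(\frac{y_i+y_k+s_l}{d_j}\Big)\approx0 .$$
The two terms are independent random variables. So there is a constant $a_l$ such that the first is $\approx a_l$ and the second is $\approx-a_l$.

The first argument is uniform on $[l/d_i,(l+1)/d_i]$. The second has the triangular density on $[s_l/d_j,(s_l+2)/d_j]$. For $l=0$ the minimum of these two densities has integral at least $c$. Hence $a_0\approx-a_0$, that is, $a_0\approx0$. The minimum of the triangular densities for $l$ and $l+1$ has integral at least $\frac14$, so $a_{l+1}\approx a_l$.

Therefore $\varphi\approx0$. Together with Step 2, this gives $b'^t\approx b^t$ on the square for $t=0,1$.

**Step 4: the gradients.** Put $\lambda=f'^0/f^0$. We have $\nabla F^t=f^t\,(1,-b^t)$ and $f'^1/f^1=\lambda r'/r$. Steps 1–3 therefore give
$$\nabla F'^t\approx\lambda\nabla F^t\qquad(t=0,1). \tag{11}$$
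We show that $\lambda$ is nearly constant.

Write $\nabla^\perp=(-\partial_m,\partial_y)$. For $\chi\in H_0^1$ we have $\int\nabla F'^t\cdot\nabla^\perp\chi=0$ and $\nabla F^t\cdot\nabla^\perp\chi=-\operatorname{div}(\chi\nabla^\perp F^t)$. So (11) yields
$$\Big|\int\lambda\operatorname{div}(\chi\nabla^\perp F^t)\Big|\le C\mathcal D\|\chi\|_{H^1}.$$
The fields $\nabla^\perp F^0$ and $\nabla^\perp F^1$ have bounded $C^1$ norms. Their determinant has absolute value $f^0f^1|b^1-b^0|\ge\eta^3$. Every vector field $\mathbf v\in H_0^1$ can thus be written as $\sum_t\chi_t\nabla^\perp F^t$, with $\chi_t\in H_0^1$ and $\|\chi_t\|_{H^1}\le C\|\mathbf v\|_{H^1}$. Hence
$$\Big|\int\lambda\operatorname{div}\mathbf v\Big|\le C\mathcal D\|\mathbf v\|_{H^1}.$$

By Bogovskii (1979), every mean-zero $\phi\in L^2$ on the square equals $\operatorname{div}\mathbf v$ for some $\mathbf v\in H_0^1$ with $\|\mathbf v\|_{H^1}\le C\|\phi\|_2$. Take $\phi=\lambda-\bar\lambda$, where $\bar\lambda=\int\lambda$. This gives $\lambda\approx\bar\lambda$. By (11) and the Poincaré inequality, there are constants $q_0,q_1$ such that
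$$F'^t=\bar\lambda F^t+q_t+\zeta^t,\qquad\|\zeta^t\|_{H^1}\le C\mathcal D. \tag{12}$$

**Step 5: the three constants.** Take $y_i=y_k=0$ and $y_j$ interior. By (2), the odds of $T_i=1$ are $\pi R_0(m_i)/(1-\pi)$. As $l$ varies, $m_i$ covers $[0,1]$, so $R_0\approx R_0'$ on $[0,1]$. It follows that $F'^1-R_0F'^0\approx0$ on the side $y=0$.

The trace inequality $\|\zeta^t(0,\cdot)\|_2\le C\|\zeta^t\|_{H^1}$ and (12) now give $q_1-R_0q_0\approx0$. Since $R_0$ has variance at least $\eta$, we get $q_0\approx0$ and then $q_1\approx0$.

Repeat the argument with $y_i=1$, using $R_1$ and the identity
$$1-F'^t=\bar\lambda(1-F^t)+(1-\bar\lambda-q_t)-\zeta^t .$$
It gives $1-\bar\lambda-q_t\approx0$, so $\bar\lambda\approx1$. Now (12) implies (3). ∎

## Appendix C: Sensitivity of the Target

**Lemma 3 (Uniform Expansion).** *Let $F$ and $F'$ satisfy Assumption 1. For every target, every effect, and every $C^1$ perturbation $h$,*
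$$|\ell_F(h)|\le C\|h\|_{H^1},\qquad|\tau(F')-\tau(F)-\ell_F(F'-F)|\le C\|F'-F\|_{C^1}^2 .$$

*Proof.* It suffices to treat one node $i$ and one assignment. Write $B$ for $B^{\mathbf t}$. Entrywise, $0\le(I-BW^*)^{-1}\le(I-\rho W^*)^{-1}$. The latter matrix is deterministic and has row sums at most $1/(1-\rho)$. So for any random vector $\xi$,
$$\mathbb E\big|\big((I-BW^*)^{-1}\xi\big)_i\big|\le\frac{\max_v\mathbb E|\xi_v|}{1-\rho}. \tag{13}$$

*First inequality.* Fix all ranks except $U_v$. Suppose two values $u<u'$ give node $v$ interior outcomes $y\le y'$ and exposures $m\le m'$. Since $F$ decreases in $m$,
$$u'-u=F(y',m')-F(y,m)\le L(y'-y).$$
Thus $Y_v$ has density at most $L$ on $(0,1)$. Consequently
$$\mathbb E|\bar h_v|\le\frac L\eta\int_0^1\sup_m|h(y,m)|\,dy\le\frac L\eta\iint\big(|h|+|\partial_mh|\big)\le C\|h\|_{H^1}.$$
Now apply (13) to (7).

*Second inequality.* Put $h=F'-F$ and $\epsilon=\|h\|_{C^1}$. Let $Y,Y'$ be the two equilibria with the same ranks, and let $\Delta=Y'-Y$. Since $|Q'-Q|\le\epsilon/\eta$, contraction gives $\|\Delta\|_\infty\le C\epsilon$. Hence $|F'(y,M_v')-F(y,M_v)|\le C_1\epsilon$ for $y\in\{0,1\}$ and a constant $C_1$.

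Call $v$ *borderline* if $|U_v-F(y,M_v)|\le C_1\epsilon$ for $y=0$ or $y=1$. With the other ranks fixed, $U_v-F(y,M_v)$ increases in $U_v$ at rate at least one. So $v$ is borderline with probability at most $4C_1\epsilon$.

A node that is not borderline is either censored at the same value in both equilibria or interior in both. In the first case $\Delta_v=0$. In the second case, expanding the identity $F'(Y_v',M_v')=F(Y_v,M_v)$ gives
$$\Delta_v-b_v(W^*\Delta)_v+\bar h_v=O(\epsilon^2).$$
At a borderline node each of these three terms is $O(\epsilon)$. Therefore $(I-BW^*)\Delta=-\bar h+\xi$ with $\mathbb E|\xi_v|\le C\epsilon^2$ for all $v$. Inequality (13) completes the proof. ∎

**Proof of Theorem 1.** Inequality (3) was proved in Appendix B. The segment from $F$ to $F'$ satisfies Assumption 1. By Lemma 3, $\tau$ is differentiable along it, with derivative at most $C\|F-F'\|_{H^1}$ in absolute value. This proves (4).

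If $F$ and $F'$ give the same source law, Lemmas 1 and 2 imply $\mathcal D_e(F,F')=0$ for every triad. Then $F=F'$ by (3). Formula (5) is Lemma 1 applied to the target. ∎

## Appendix D: Proof of Theorem 2

Besides the inequalities of Hoeffding, Chernoff, and Berry–Esseen, we use four standard facts. In the first three, functions are defined on the unit square.

1. A bounded subset of $C^3$ has an $\epsilon$-net in the supremum norm of log-cardinality at most $C\epsilon^{-2/3}$ (Kolmogorov and Tikhomirov 1959). Applied to $F$ and its gradient, this gives $\log|\mathcal F_n|\le Cn^{1/4}$.
2. $\|h\|_\infty\le C\|h\|_2^{3/4}\|h\|_{C^3}^{1/4}$ (Nirenberg 1959).
3. Every $h\in C^4$ is within $CK^{-3}\|h\|_{C^4}$ of $\mathcal S$ in the $C^1$ norm (Schumaker 2007). Also $\|h\|_{C^1}\le CK\|h\|_{H^1}$ on $\mathcal S$, by equivalence of norms for polynomials on each cell.
4. Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, whose expectation is at least $\mu I$. The sum is at least $\mu I/2$ except with probability $Ne^{-\mu/(8R)}$ (Tropp 2012).

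We may assume that $n$ is large. Write $\xi_e=A_e-p_e(F)$. By Lemma 1, these vectors are independent and centred given $Y$.

**Step 1: the pilot.** Let $F^\circ\in\mathcal F_n$ be within $n^{-3/8}$ of $F$ in $C^1$. Stack the vectors $p_e$ and $\xi_e$ over $\mathcal I_1$. By (9), $|p(F^\circ)-p(F)|^2\le Cn^{1/4}$.

Apply Hoeffding's inequality conditionally on $Y$ and take a union bound over $\mathcal F_n$. Except with probability $e^{-n^{1/4}}$,
$$\langle\xi,\ p(F')-p(F^\circ)\rangle\le Cn^{1/8}\,|p(F')-p(F^\circ)|\quad\text{for all }F'\in\mathcal F_n .$$
The definition of $\tilde F$ implies
$$|p(\tilde F)-p(F)|^2\le|p(F^\circ)-p(F)|^2+2\langle\xi,\ p(\tilde F)-p(F^\circ)\rangle .$$
Together these give
$$|p(\tilde F)-p(F)|^2\le Cn^{1/4}. \tag{14}$$

Now fix $F'\in\mathcal F_n$ with $\|F'-F\|_{H^1}\ge C_2n^{-3/8}$. The quantity $|p(F')-p(F)|^2$ is at least $\sum_e1_{E_e}|p_e(F')-p_e(F)|^2$, summed over the first half of the triads. By Lemma 2 and (3), this is a sum of independent variables in $[0,2]$ with mean at least $cC_2^2n^{1/4}$. By Chernoff's inequality, it exceeds half its mean except with probability $\exp(-cC_2^2n^{1/4})$.

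Choose $C_2$ large and take a union bound over $\mathcal F_n$. Then no such $F'$ satisfies (14), so $\|\tilde F-F\|_{H^1}\le C_2n^{-3/8}$. By Fact 2,
$$\|\tilde F-F\|_{C^1}\le Cn^{-9/32} \tag{15}$$
except with probability $Ce^{-cn^{1/4}}$.

**Step 2: the linear system.** Fix $F'\in\mathcal F_n$ and $h\in\mathcal S$. Apply Appendix B to the pair $(F',F'+\epsilon h)$, divide by $\epsilon$, and let $\epsilon\to0$. For a triad of context $z$ this gives
$$\int|\dot p_e(F')h|^2\,d\nu_e\ge c\|h_z\|_{H^1}^2 .$$

Equip $\mathcal S$, which has dimension at most $CK^2$, with the $H^1$ inner product. By Lemma 2, the quadratic forms $h\mapsto1_{E_e}|\dot p_e(F')h|^2$ are independent. Their expected sum over the second half of the triads is at least $cn\|h\|_{H^1}^2$. By (9) and Fact 3, each has norm at most $CK^2$.

Fact 4 applies with failure probability $CK^2\exp(-cn^{5/8})$, which permits a union bound over $\mathcal F_n$. So, except with probability $Ce^{-cn^{1/4}}$,
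$$\frac1n\sum_{e\in\mathcal I_2}|\dot p_e(\tilde F)h|^2\ge c\|h\|_{H^1}^2\quad\text{for all }h\in\mathcal S. \tag{16}$$

From now on, condition on $Y$ and the treatments in $\mathcal I_1$, and suppose that (15) and (16) hold. The weights are then fixed. The residuals $\xi_e$ for $e\in\mathcal I_2$ remain independent and centred.

**Step 3: the weights.** By (16), system (8) is nonsingular. Put $\bar w^2=n^{-1}\sum_{e\in\mathcal I_2}|w_e|^2$. Taking $h=\alpha$ in (8) and using Lemma 3 and (16),
$$\bar w^2=\ell_{\tilde F}(\alpha)\le C\|\alpha\|_{H^1}\le C\bar w .$$
Together with (9) and Fact 3, this yields
$$\bar w\le C,\qquad\max_e|w_e|\le CK\bar w. \tag{17}$$

**Step 4: the bias.** By Fact 3, some $h^\circ\in\mathcal S$ is within $Cn^{-9/16}$ of $F-\tilde F$ in $C^1$. By (9), Lemma 3, and (15),
$$\begin{aligned}
p_e(F)-p_e(\tilde F)&=\dot p_e(\tilde F)h^\circ+O(n^{-9/16}),\\
\tau(F)-\tau(\tilde F)&=\ell_{\tilde F}(h^\circ)+O(n^{-9/16}).
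\end{aligned}$$
Insert both expansions into (6). The terms in $h^\circ$ cancel by (8). Since $n^{-1}\sum_e|w_e|\le C$ by (17), we obtain
$$\hat\tau-\tau(F)=\frac1n\sum_{e\in\mathcal I_2}\langle w_e,\xi_e\rangle+O(n^{-9/16}). \tag{18}$$
Hoeffding's inequality and (17) now give the stated tail bound.

**Step 5: the interval.** Let $V$ be the conditional variance of the first term on the right of (18). The entries of $w_e$ sum to zero, because $w_e$ is a derivative of a probability vector. All eight probabilities are at least $c$. Hence $c\bar w^2/n\le V\le C\bar w^2/n$.

By (9) and (15), the entries of $p_e(\tilde F)$ and $p_e(F)$ have ratios $1+O(n^{-9/32})$. Therefore $\hat V=V\,(1+O(n^{-9/32}))$, which gives the bound on the length.

If $\bar w=0$, the sum in (18) vanishes. Otherwise, by (17) and the Berry–Esseen inequality, the standardised sum is within $CK/\sqrt n=o(1)$ of a standard normal in Kolmogorov distance. In both cases the remainder in (18) is smaller than $n^{-17/32}$ for large $n$. The coverage statement follows, and no constant depends on the target. ∎

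## Appendix E: Proof of Theorem 3

Constants in this appendix may also depend on $\Lambda$ and on a fixed mechanism $F$ that satisfies the assumptions strictly. A $C^4$ neighbourhood of $F$ lies in $\mathcal F$.

We use the two-point bound. If two data laws are within total variation $\frac12$, then under one of them any estimator errs by at least half the difference of the effects with probability at least $\frac14$.

Let $\psi_a(u)=u-au(1-u)$. Define $F_a$ by replacing each $F_z^1$ with $\psi_a\circ F_z^1$. Choose $a_0>0$ so that a fixed $C^4$ neighbourhood of each $F_a$ with $0\le a\le a_0$ lies in $\mathcal F$. None of our perturbations changes $Y(\mathbf 0)$.

**Part (a).** Using $F_a$ is the same as using $F$ and raising each treated unit's rank to $\psi_a^{-1}(U_i)$. The raised rank has density $1+a(2u-1)$. So the $\chi^2$ divergence between the two source laws is at most $(1+a^2/3)^{\Lambda n}-1$. With $a=c/\sqrt n$ and $c$ small, their total variation distance is at most $\frac12$.

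Now treat every target node. By monotonicity, raising all ranks increases $Y_i$ at least as much as raising $U_i$ alone. With the other ranks fixed, $Y_i=y(U_i)$ for a nondecreasing function $y$ that equals $0$ on $[0,\eta]$ and $1$ on $[1-\eta,1]$. Raising $U_i$ increases its mean by
$$\int(u-\psi_a(u))\,dy(u)\ge a\,\eta(1-\eta).$$
The two total effects therefore differ by at least $c/\sqrt n$.

**Part (b).** For a mechanism in $\mathcal F$, let
$$\mu(m)=\mathbb E\,Q^1(U,m)=\int_0^1\big(1-F^1(y,m)\big)\,dy$$
be the mean treated response in the target's context. This function is $\rho$-Lipschitz, so it has a unique fixed point $m^*$.

Treat every node of the complete graph and let $\bar Y$ be the mean outcome. Since $|M_i-\bar Y|\le1/(n-1)$,
$$|\bar Y-m^*|\le\rho|\bar Y-m^*|+\frac1{n-1}+\Big|\frac1n\sum_iQ^1(U_i,m^*)-m^*\Big| .$$
It follows that
$$|\mathbb E\bar Y-m^*|\le Cn^{-1/2}. \tag{19}$$

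The fixed point $m_a$ of $F_a$ is continuous and strictly increasing in $a$. It thus covers an interval of positive length as $a$ ranges over $[0,a_0]$. Put $\delta=n^{-1/9}$ and pack this interval with at least $c/\delta$ disjoint intervals of length $2\delta$. One of them contains at most $Cn\delta$ of the chosen exposures in expectation. Choose $a$ so that $m_a$ is its centre.

Take a smooth function $\chi$ with values in $[0,1]$, support in $[-1,1]$, and $\chi(0)=1$. Define $F'$ by subtracting
$$c_1\delta^4\,\chi\big((m-m_a)/\delta\big)$$
from the treated components of $F_a$. This perturbation has $C^4$ norm $O(c_1)$, so $F'\in\mathcal F$ for small $c_1$.

The perturbation changes only the two censoring probabilities, each by at most $c_1\delta^4$, and only for exposures in the chosen interval. The Kullback–Leibler divergence between the data laws is therefore at most $Cn\delta\cdot c_1^2\delta^8=Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $\frac12$.

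The mean response at $m_a$ rises by $c_1\delta^4$, so the fixed point moves by at least $c_1\delta^4/(1+\rho)$. By (19), the total effects under $F_a$ and $F'$ differ by at least
$$\tfrac12c_1n^{-4/9}-Cn^{-1/2}\ \ge\ cn^{-4/9}$$
for large $n$. The two-point bound completes the proof. ∎
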